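# Two-Power Fixed-Time Control for Cooperative Output Regulation of MASs: Counterexamples from Order Four and a Gain Criterion for Exponents Near One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent fixed-time controller for cooperative output regulation under denial-of-service attacks drives each input channel by the sum of two homogeneous laws with arbitrary Hurwitz gains. This paper determines how far that design can be taken. For every channel order $n\ge4$ and all admissible exponents, two laws with Hurwitz gains are constructed that are globally stabilizing separately, while their sum is not. For exponents sufficiently near one, a one-parameter Hurwitz test decides fixed-time stability outside a nowhere dense set of gains. All Hurwitz gains pass the test if and only if $n\le3$. The test yields a settling-time bound, which is asymptotically exact when the number of rightmost roots is constant. Passing it requires a pole spread of order $n$ in at least one law, and this order is attained.

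## I. Introduction

Fixed-time control asks for convergence within a time that does not depend on the initial state [2]. For cooperative output regulation (COR) of multi-agent systems (MASs), it is usually achieved in two stages: a distributed observer recovers the exosystem state, and a local law removes the tracking error. Cao, Liu, Zhang and Feng [1] recently proposed such a design for heterogeneous linear agents over directed graphs under denial-of-service (DoS) attacks.

Their local law splits each agent into integrator chains and applies a sum of two signed-power feedbacks to each chain. One is the finite-time law of Bhat and Bernstein [3], and the other is its counterpart of positive degree. The design rule, stated as [1, Lemma 3] and attributed there to [4], is that any two Hurwitz gain vectors give fixed-time stability once the exponents are close to one.

However, homogeneous approximation describes this sum only near the origin and near infinity [5], [6]. Designs that also handle the intermediate range exist for every order, but they use recursive laws [6] or change the degree with the state [7]. The closest earlier criticism is Seeber's counterexample to a convergence-time estimate of [4]; see [8] and the reply [9]. For the scalar two-power system, the exact settling time is known [10]. To our knowledge, neither a failure of convergence under the design rule nor a criterion for its validity has been given.

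This paper supplies both. Its contributions are as follows.

(i) For every order $n\ge4$ and all admissible exponents, the sum can fail even though both gain vectors are Hurwitz and each law is globally stabilizing by itself.

(ii) For exponents near one, a family of polynomials decides stability, apart from a nowhere dense set of gains. The design rule is true for $n\le3$ and false for every $n\ge4$, even with equal gain vectors. Hence [1, Theorem 2] fails as stated, and we give a corrected version. The observer of [1] is not affected.

(iii) For exponents near one, the ratio of the largest pole modulus to the smallest decay rate must be at least proportional to $n$ in one of the laws. This lower bound is tight up to a constant.

Several ideas are borrowed. That combinations of Hurwitz polynomials can be unstable is classical [11]. The obstruction in Appendix A is a variant of the Ważewski–Conley method [12]. The stability proof uses an implicit Lyapunov function [13]. The order is raised by a singular perturbation with nested gains, in the spirit of [14].

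## II. Preliminaries and Problem Statement

### A. Notations and Definitions

Write $\mathrm{sig}^a(t)=\mathrm{sign}(t)|t|^a$. Autonomous vector fields below are continuous. Their solutions need not be unique, so stability statements refer to all solutions. GAS means that the origin is globally asymptotically stable.

The *settling time* $T$ is the supremum, over all solutions, of the time needed to reach the origin. A system is *fixed-time stable* if it is GAS and $T<\infty$. A solution on $[0,\infty)$ is *trapped* if it is bounded and stays a positive distance from the origin.

### B. The Two-Power Controller

The MAS of [1] is
$$\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+F_iv,\qquad \dot v=Sv .$$
Each $(A_i,B_i)$ is controllable, $B_i$ has full column rank, and there are $\Pi_i,\Gamma_i$ with $A_i\Pi_i+B_i\Gamma_i+E_i=\Pi_iS$ and $C_i\Pi_i+F_i=0$. Agent $i$ holds an estimate $\eta_i$ of $v$.

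The controller of [1] applies the feedforward $\Gamma_i\eta_i$. By a linear feedback and a change of coordinates, it turns the dynamics of $\tilde x_i=x_i-\Pi_i\eta_i$ into decoupled integrator chains, called *channels*. Their orders are the controllability indices of $(A_i,B_i)$. They are perturbed additively by a linear image of
$$\Delta_i=E_i(v-\eta_i)-\Pi_i(\dot\eta_i-S\eta_i).\tag{1}$$
When $\Delta_i=0$, a channel of order $n$ obeys
$$\dot y_j=y_{j+1}\quad(j<n),\qquad \dot y_n=\omega^-(y)+\omega^+(y),\tag{2}$$
where
$$\omega^-(y)=-\sum_{j=1}^n\psi_j\,\mathrm{sig}^{\gamma_j}(y_j),\qquad \omega^+(y)=-\sum_{j=1}^n\bar\psi_j\,\mathrm{sig}^{\bar\gamma_j}(y_j).$$
The recursion in [1] makes $1/\gamma_j$ and $1/\bar\gamma_j$ arithmetic progressions. Its positive solutions with $\gamma_n<1<\bar\gamma_n$, which we call *admissible*, can be written for $n\ge2$ as
$$\gamma_j=\frac{1-nd}{1-(j-1)d},\qquad \bar\gamma_j=\frac{1+n\bar d}{1+(j-1)\bar d},\qquad 0<d<\frac1n,\quad \bar d>0.\tag{3}$$
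We use (3) for $n=1$ as well. The exponents are near one when $d+\bar d$ is small.

### C. Problem Statement

Call $(\psi,\bar\psi)$ a *Hurwitz pair* if both
$$p(s)=s^n+\sum_{j=1}^n\psi_js^{j-1},\qquad \bar p(s)=s^n+\sum_{j=1}^n\bar\psi_js^{j-1}$$
are Hurwitz.

**Gain Selection Problem:** Determine the Hurwitz pairs for which (2) is fixed-time stable, and estimate its settling time.

The answer involves the polynomials
$$p_\lambda(s)=s^n+\sum_{j=1}^n\big[(1-\lambda)^{n+1-j}\psi_j+\lambda^{n+1-j}\bar\psi_j\big]s^{j-1},\qquad 0\le\lambda\le1,\tag{4}$$
which join $p_0=p$ to $p_1=\bar p$.

**Definition 1.** A Hurwitz pair is *compatible* if every $p_\lambda$ is Hurwitz. It is *conflicting* if some $p_\lambda$ has a root with positive real part.

Let $-\sigma_1,\dots,-\sigma_n$ be the roots of $p$. Put $R(w)=w^np(1/w)=\prod_j(1+\sigma_jw)$, and define $\bar R$ likewise. Then
$$w^np_\lambda(1/w)=R((1-\lambda)w)+\bar R(\lambda w)-1.\tag{5}$$
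Thus a Hurwitz pair is conflicting if and only if
$$R(w)+\bar R(\theta w)=1\quad\text{for some }\theta>0\text{ and }\operatorname{Re}w>0.\tag{6}$$

## III. Main Results

### A. Counterexamples for All Exponents

The first result shows that no restriction on the exponents repairs the design rule. Neither does checking each law separately.

**Theorem 1.** *Let $n\ge4$, $0<d<1/n$ and $\bar d>0$. There is a Hurwitz pair such that the integrator chain is GAS under $\omega^-$ alone and under $\omega^+$ alone, while (2) has a trapped solution.*

***Proof:*** See Appendix B.

### B. A Gain Criterion for Exponents Near One

For a compatible pair, let $-\alpha(\lambda)<0$ be the largest real part of a root of $p_\lambda$. Define
$$T_0=\frac1{d+\bar d}\int_0^1\frac{\lambda^{\nu-1}(1-\lambda)^{-\nu}}{\alpha(\lambda)}\,\mathrm d\lambda,\qquad \nu=\frac d{d+\bar d}.\tag{7}$$

**Theorem 2.** *Fix a Hurwitz pair. The following statements hold for all sufficiently small $d+\bar d$. Here $o(1)$ tends to zero with $d+\bar d$, uniformly in $d/\bar d$.*

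*(i) If the pair is compatible, then (2) is fixed-time stable and $T\le(1+o(1))T_0$. Its solutions remain bounded under any bounded additive perturbation.*

*(ii) If, in addition, the number of roots of $p_\lambda$ with real part $-\alpha(\lambda)$, counted with multiplicity, does not depend on $\lambda$, then $T=(1+o(1))T_0$.*

*(iii) If the pair is conflicting, then (2) has a trapped solution.*

***Proof:*** See Appendix C.

**Remark 1.** Compatibility and conflict are open conditions. If a Hurwitz pair has neither property, some $p_\lambda$ with $0<\lambda<1$ has an imaginary root, and an arbitrarily small change of $\psi$ makes the pair conflicting. The undecided pairs are therefore nowhere dense. The compatible pairs form exactly the interior of the set on which the design rule holds.

**Remark 2.** For $n=1$, (7) equals $\pi\psi_1^{\nu-1}\bar\psi_1^{-\nu}/((d+\bar d)\sin\pi\nu)$, the known scalar value [10]. Formula (7) replaces the bound $t_c$ of [1], which cannot hold for all Lyapunov weights $Q,\bar Q$ as asserted there. Scaling both weights by $t$ multiplies the two terms of $t_c$ by positive powers of $t$, so its infimum is zero.

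**Corollary 1.** *If $n\le3$, every Hurwitz pair is compatible. For every $n\ge4$, there is a conflicting pair with $\psi=\bar\psi$.*

***Proof:*** The coefficients of $p_\lambda$ are positive, which settles $n\le2$. For $n=3$, call them $c_1,c_2,c_3$, in the order of (4). Then
$$c_2c_3\ge(1-\lambda)^3\psi_2\psi_3+\lambda^3\bar\psi_2\bar\psi_3>(1-\lambda)^3\psi_1+\lambda^3\bar\psi_1=c_1,$$
so $p_\lambda$ is Hurwitz.

A quartic $s^4+c_4s^3+c_3s^2+c_2s+c_1$ with positive coefficients is Hurwitz if $c_2c_3c_4-c_2^2-c_1c_4^2>0$. It has a root with positive real part if this quantity is negative. Take
$$p(s)=\bar p(s)=s^4+s^3+14s^2+s+12,\tag{8}$$
for which the quantity is $1$. For
$$81\,p_{1/3}(s/3)=s^4+3s^3+70s^2+9s+204,$$
it is $1890-81-1836=-27$. So (8) is conflicting.

For $n>4$, multiply (8) by $(s+\delta)^{n-4}$. This multiplies $R$ and $\bar R$ by $(1+\delta w)^{n-4}$. By Hurwitz's theorem on zeros of analytic functions, (6) persists for small $\delta>0$. ∎

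### C. A Lower Bound on the Pole Spread

At high orders, conflict is not confined to special gains. Define the *share* of the largest pole and the *spread* of $p$ by
$$\operatorname{sh}(p)=\frac{\max_j|\sigma_j|}{\sum_j\operatorname{Re}\sigma_j},\qquad \operatorname{sp}(p)=\frac{\max_j|\sigma_j|}{\min_j\operatorname{Re}\sigma_j}.$$
Note that $\operatorname{sp}(p)\ge n\operatorname{sh}(p)$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for Hurwitz pairs of every order.*

*(i) If $\operatorname{sh}(p)\le c$ and $\operatorname{sh}(\bar p)\le c$, the pair is conflicting.*

*(ii) If $p$ and $\bar p$ have only real roots and one of them has share at most $1/30$, the pair is conflicting.*

*(iii) If $p=\bar p$ has only real roots and share at least $2/3$, the pair is compatible.*

***Proof:*** (i) Otherwise there is a sequence of non-conflicting pairs, of any orders, whose shares tend to zero. Condition (6) is unchanged when the roots of either polynomial are multiplied by a positive number. So normalize each polynomial by
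$$\max\Big\{\sum_j\operatorname{Re}\sigma_j,\ \sum_j|\sigma_j|^2\Big\}=1.$$
Then $\max_j|\sigma_j|\to0$. Hence $\sum_j|\sigma_j|^3\to0$, and
$$\sum_j\sigma_j^2=2\sum_j(\operatorname{Re}\sigma_j)^2-\sum_j|\sigma_j|^2=-\sum_j|\sigma_j|^2+o(1).$$
Expanding $\log R$ and passing to a subsequence gives the locally uniform limits
$$R\to R_\infty=e^{aw+bw^2/2},\qquad \bar R\to\bar R_\infty=e^{\bar aw+\bar bw^2/2}.$$
The four constants are nonnegative, and $\max\{a,b\}=\max\{\bar a,\bar b\}=1$. The function $R_\infty(w)+\bar R_\infty(\theta w)-1$ equals $1$ at $w=0$. By Hurwitz's theorem, we reach a contradiction once it has a zero with $\operatorname{Re}w>0$ for some $\theta>0$.

If $b=\bar b=0$, take $\theta=2$ and $w=\ln\frac{1+\sqrt5}2+\mathrm i\pi$. Then $e^w+e^{2w}=1$.

Otherwise assume $\bar b>0$, by symmetry. Choose $w_0\neq0$ with $\arg w_0=\pi/4$ and $R_\infty(w_0)\ne1$, and let $h$ be a branch of $\log(1-R_\infty)$ near $w_0$. For a positive integer $k$, define $\theta>0$ by $\bar b\theta^2w_0^2/2=2\pi\mathrm ik$. It suffices to solve
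$$w^2-w_0^2=\frac{2\,(h(w)-\bar a\theta w)}{\bar b\theta^2}.$$
As $k\to\infty$, the right side tends to zero uniformly near $w_0$. Rouché's theorem gives a solution near $w_0$ for large $k$.

(ii) By symmetry assume $\operatorname{sh}(p)\le1/30$, so that $n\ge30$. On a ray $w=te^{\mathrm i\phi}$ with $0<\phi\le\pi/2$, both $R$ and $\bar R$ have modulus at least one. Their arguments increase strictly from $0$ toward $n\phi$.

First let $\phi=\pi/2$, and take the point where $\arg R=2\pi$. The angles $\phi_j=\arctan(\sigma_jt)$ sum to $2\pi$. Concavity of $\arctan$ gives $\phi_j\ge(\sigma_j/\sigma_{\max})\phi_{\max}$, so $\phi_{\max}\le\pi/15$. Convexity of $\ln\sec$ then gives
$$R=\prod_j\sec\phi_j\le\sec^{30}(\pi/15)<2 .$$
By continuity, we can fix $\phi<\pi/2$ for which $R<2$ still holds at argument $2\pi$.

Consider two arcs obtained from this ray. The arc of $R$ with $\arg R\in[\pi,2\pi]$ joins a negative number to a point of $[1,2)$. The arc of $1-\bar R$ with $\arg\bar R\in[0,\pi]$ joins $0$ to a point of $[2,\infty)$. Both lie in the closed lower half-plane, and their endpoints alternate on the real axis. They therefore meet, so $R(te^{\mathrm i\phi})+\bar R(t'e^{\mathrm i\phi})=1$ for some $t>0$, $t'\ge0$. By (5), the pair is conflicting.

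(iii) Scale the roots so that $\sigma_1=1$ and $\sum_{j\ge2}\sigma_j\le1/2$. If the pair is not compatible, some $p_\lambda$ has an imaginary root, which is nonzero because $p_\lambda(0)>0$. By (5) and conjugation,
$$R(\mathrm it)+R(\mathrm it')=1\quad\text{for some }0\le t'\le t.$$
The moduli of the two terms satisfy $r\ge r'\ge1$, and
$$1\ge r-r'\ge\sqrt{1+t^2}-\sqrt{1+t'^2}\ge\sqrt{1+(t-t')^2}-1.$$
Thus $t-t'\le\sqrt3$. The difference $\varphi$ of their arguments then satisfies
$$0\le\varphi\le\arctan\sqrt3+\sqrt3/2<2\pi/3.$$
It follows that $|R(\mathrm it)+R(\mathrm it')|^2\ge2rr'(1+\cos\varphi)>1$, a contradiction. ∎

**Remark 3.** Suppose a Hurwitz pair gives fixed-time stability for exponents arbitrarily close to one. By Theorems 2 and 3,
$$\max\{\operatorname{sp}(p),\operatorname{sp}(\bar p)\}>cn .$$
If all poles are real, both spreads exceed $n/30$. Conversely, $p=\bar p=(s+2n)(s+1)^{n-1}$ is compatible and has spread at most $2n$.

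In particular, the binomial choice $p=\bar p=(s+1)^n$ is conflicting for all $n\ge30$. For any fixed compact subset of the open left half-plane, every pair with all poles in that set is conflicting once $n$ is large.

### D. Consequences for Cooperative Output Regulation

The positive statement below assumes the observer property asserted in [1, Theorem 1].

**Theorem 4.** *Consider the MAS under the controller of [1].*

*(i) Suppose that, under every admissible attack, each $\eta_i$ is locally Lipschitz in time and equals $v$ for $t\ge t_o$. Suppose every channel has compatible gains and exponents sufficiently near one. Then $e_i(t)=0$ for all $t\ge t_o+T_{\max}$, where $T_{\max}$ is the largest channel settling time, bounded as in Theorem 2(i). If all controllability indices are at most three, Hurwitz gains suffice.*

*(ii) Suppose one channel has the gains and exponents of Theorem 1, or has conflicting gains and exponents sufficiently near one. Then, for $v\equiv0$, the closed loop has a solution that does not converge to zero. This holds on every graph, even without attacks.*

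***Proof:*** (i) The perturbation (1) is bounded up to $t_o$ and vanishes afterwards. By Theorem 2(i), no channel escapes before $t_o$, and $\tilde x_i=0$ from $t_o+T_{\max}$ on. At those times $e_i=C_i\tilde x_i+C_i\Pi_i(\eta_i-v)=0$. The last claim follows from Corollary 1.

(ii) When $v\equiv0$, the observer of [1] has the solution $\eta_i\equiv0$, so $\Delta_i=0$. Let the given channel follow its trapped solution and keep the others at zero. ∎

## IV. A Numerical Example

Each inverted pendulum in [1] has one channel, of order four. For $v\equiv0$ and $\eta_i\equiv0$, its regulated output is $e_i=y_1-(l_i/g)\ddot y_1$, where $l_i$ is the pendulum length and $g$ is the gravitational acceleration.

Take $\psi=\bar\psi=(12,1,14,1)$, as in (8). These gains meet the requirements of [1]. Nevertheless, a trapped solution exists for all exponents sufficiently near one. Along it, $e_i$ never settles at zero. Otherwise the bounded function $y_1$ would eventually solve $\ddot y_1=(g/l_i)y_1$, and $y$ would converge to zero.

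The simulation in [1] uses $\psi=(2,4.5,4.5,1.8)$ and $\bar\psi=(1,4,5,4)$. Put $\theta=\lambda/(1-\lambda)$. After rescaling $s$, the coefficients of $p_\lambda$ are
$$c_4=1.8+4\theta,\quad c_3=4.5+5\theta^2,\quad c_2=4.5+4\theta^3,\quad c_1=2+\theta^4.$$
For all $\theta\ge0$,
$$\frac{c_2}{c_4}+\frac{c_1c_4}{c_2}\le2.5+\theta^2+(1.8+4\theta)\Big(\frac49+\frac\theta4\Big)\le3.3+2.3\theta+2\theta^2<c_3.$$
That pair is therefore compatible. This agrees with the reported simulation, although Theorem 2 does not certify the particular exponents used there.

## V. Conclusions

The sum of two stabilizing homogeneous laws can fail at every order from four on, whatever the admissible exponents. For exponents near one, the family (4) gives the required gain condition, up to a nowhere dense set, and forces a pole spread proportional to the order.

The proofs give no explicit value for the constant $c$ or for the allowed size of $d+\bar d$. They also leave open whether the failure in Theorem 1 can occur at order three.

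## Appendix A. Several Technical Lemmas

The first lemma collects published results.

**Lemma 1.** *(i) [15] If a continuous field $f$ is GAS, there is a smooth, proper, positive definite function $W$ with $\nabla W\cdot f<0$ away from the origin.*

*(ii) [5], [6] If a continuous field has GAS homogeneous approximations at the origin and at infinity, then its origin is locally asymptotically stable and all its solutions are bounded.*

The chain under $\omega^-$ is homogeneous with weights $1-(j-1)d$, and the chain under $\omega^+$ with weights $1+(j-1)\bar d$. Since $\gamma_j<\bar\gamma_j$, these are the approximations of (2) at the origin and at infinity. Hence, **if both are GAS and (2) is not, then (2) has a trapped solution.**

An *$\epsilon$-solution* of $f$ is a $C^1$ curve with $\|\dot y-f(y)\|\le\epsilon$.

**Definition 2.** A continuous field $f$ on $\mathbb R^k$, $k\ge2$, is *obstructed* if there are

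- bounded open neighborhoods $U_0,U_1,U_2$ of $0$ with $\overline U_0\subset U_1$ and $\overline U_1\subset U_2$,
- a set $L$ that is the image of a closed ray from $0$ under a homeomorphism of $\mathbb R^k$ fixing $0$, and
- a number $\epsilon>0$,

such that no $\epsilon$-solution in $U_2$ starts on $L$, contains a point outside $U_1$, and ends in $U_0$.

Every field within $\epsilon/2$ of $f$ on $U_2$ is then obstructed too.

**Lemma 2.** *An obstructed field is not GAS.*

***Proof:*** Suppose $f$ is GAS, and take $W$ from Lemma 1. Choose a smooth field $\tilde f$ on $\mathbb R^k\setminus\{0\}$ with $\|\tilde f-f\|\le\epsilon$ and $\nabla W\cdot\tilde f<0$. Let $\Phi_t$ be its flow, and let $\Sigma\subset U_0$ be a sphere centered at $0$.

Along the backward orbit of any $a\in\Sigma$, the function $W$ increases. The orbit therefore stays away from $0$ and leaves $U_2$ in finite time.

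Let $I(a)$ be the set of $t>0$ for which $\{\Phi_{-s}(a):0\le s\le t\}$ lies in $U_2$ but not in $\overline U_1$. It is a nonempty interval, and $\{a:t\in I(a)\}$ is open for each $t$. A partition of unity gives a continuous selection $\tau(a)\in I(a)$.

The map $a\mapsto\Phi_{-\tau(a)}(a)$ is homotopic in $\mathbb R^k\setminus\{0\}$ to the inclusion of $\Sigma$, so it is not null-homotopic there. Since $\mathbb R^k\setminus L$ is contractible, its image meets $L$. The corresponding forward orbit is an $\epsilon$-solution excluded by Definition 2. ∎

**Lemma 3.** *Let $f$ and $V$ be continuous on $\mathbb R^k$, with $V(0)=0$ and $V\le0$ on a ray $L$ from $0$. Suppose $V$ is nonincreasing along solutions of $f$, and is constant on a nontrivial time interval only if the solution vanishes there. Then $f$ is obstructed.*

***Proof:*** Let $U_0,U_1,U_2$ be the open balls of radii $\epsilon,1,2$. If $f$ is not obstructed, there are $\epsilon$-solutions in $U_2$ on intervals $[-a_\epsilon,b_\epsilon]\ni0$, with $\epsilon\to0$, such that
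$$y(-a_\epsilon)\in L,\qquad \|y(0)\|\ge1,\qquad \|y(b_\epsilon)\|<\epsilon.$$
Their speeds are uniformly bounded. Extend them by constants. Along a subsequence, $a_\epsilon\to a\in[0,\infty]$, $b_\epsilon\to b\in(0,\infty]$, and the curves converge locally uniformly. The limit $y$ is bounded, solves $\dot y=f(y)$ on $(-a,b)$, and has $y(0)\ne0$.

If $b<\infty$, then $y(b)=0$. If $b=\infty$, a sequence of forward shifts of $y$ converges to a solution on which $V$ is constant, and that solution must vanish. In both cases $V(y(t))\to0$ as $t\to b$. Hence $V(y(0))>0$.

If $a<\infty$, then $y(-a)\in L$. If $a=\infty$, backward shifts show that $V(y(t))\to0$ as $t\to-\infty$. In both cases $V(y(0))\le0$, a contradiction. ∎

For a continuous $h:\mathbb R^k\to\mathbb R$, let $\mathcal C(h)$ denote the chain $\dot y_j=y_{j+1}$ $(j<k)$, $\dot y_k=h(y)$.

**Lemma 4.** *Let $h(0)=0$, and let $H_\kappa:\mathbb R^{k+1}\to\mathbb R$ be continuous. Suppose*
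$$(\xi-h(y))\,H_\kappa(y,\xi)\to-\infty\quad\text{as }\kappa\downarrow0,$$
*uniformly on compact sets disjoint from the graph of $h$. Then, for small $\kappa$:*

*(i) If $\mathcal C(h)$ is obstructed, so is $\mathcal C(H_\kappa)$.*

*(ii) If $\mathcal C(h)$ is GAS and all $\mathcal C(H_\kappa)$ are homogeneous with the same positive weights, then $\mathcal C(H_\kappa)$ is GAS.*

***Proof:*** (i) Take the data of Definition 2. Choose a smooth $\tilde h$ with $\tilde h(0)=0$ and $|\tilde h-h|\le\epsilon/6$ on $\overline U_2$. Put $\zeta=\xi-\tilde h(y)$ and
$$U_i'=\{y\in U_i,\ |\zeta|<(i+1)\epsilon/6\},\qquad L'=\{y\in L,\ \zeta=0\}.$$
These sets have the form required by Definition 2, since $(y,\xi)\mapsto(y,\zeta)$ is a homeomorphism fixing $0$.

Consider an $\epsilon/6$-solution of $\mathcal C(H_\kappa)$ in $U_2'$ that starts on $L'$. Since $|\xi-h(y)|\le2\epsilon/3$, its component $y$ is an $\epsilon$-solution of $\mathcal C(h)$. In particular, $\dot y$ is bounded independently of $\kappa$.

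The compact set $\{y\in\overline U_2,\ |\zeta|=\epsilon/4\}$ misses the graph of $h$. On it, $\zeta$ has the sign of $\xi-h(y)$, so $\zeta\dot\zeta<0$ for small $\kappa$. Hence $|\zeta|<\epsilon/4$ along the curve, and the curve can lie outside $U_1'$ only when $y\notin U_1$. Because $\mathcal C(h)$ is obstructed, it cannot do so and also end in $U_0'$.

(ii) Let $N$ be a homogeneous norm on $\mathbb R^{k+1}$, let $K=\{N\le1\}$, and let $W$ be a Lyapunov function for $\mathcal C(h)$. Choose $c_1$ with $W(y)<c_1$ on $K$, and put $Y=\{W\le c_1\}$. Choose $b$ larger than $|\xi|$ on $K$ and than $|h|$ on $Y$. Then take $c_0\in(0,c_1)$ and $\epsilon>0$ so small that

- $W(y)\le c_0$ and $|\xi-h(y)|\le3\epsilon$ imply $N(y,\xi)\le1/2$, and
- $W$ decreases at a fixed positive rate along $3\epsilon$-solutions of $\mathcal C(h)$ in $\{c_0\le W\le c_1\}$.

Let $\tilde h$ be smooth and within $\epsilon$ of $h$ on $Y$, and put $\zeta=\xi-\tilde h(y)$.

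Consider a solution starting in $K$, with $\kappa$ small. While $y\in Y$, the field points inward at $\xi=\pm b$. So $|\xi|\le b$, and $\dot y$ is bounded independently of $\kappa$. Where $|\zeta|\ge2\epsilon$, the derivative of $|\zeta|$ tends uniformly to $-\infty$ as $\kappa\downarrow0$. Thus $|\zeta|\le2\epsilon$ is reached before $y$ can leave $Y$, and it persists. From then on, $y$ is a $3\epsilon$-solution of $\mathcal C(h)$.

Every solution from $K$ therefore stays in $Y\times[-b,b]$ and eventually remains in $\{N\le1/2\}$. By homogeneity the same holds at every scale, which gives stability and global attractivity. ∎

## Appendix B. Proof of Theorem 1

For positive vectors $a,b\in\mathbb R^{k+1}$ with $1\le k<n$, set
$$F_a=\sum_{j=1}^{k+1}a_j\,\mathrm{sig}^{\gamma_j}(y_j),\qquad \bar F_b=\sum_{j=1}^{k+1}b_j\,\mathrm{sig}^{\bar\gamma_j}(y_j).$$
The exponents are always those of (3) for the final order $n$.

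Let $F$ be any of $F_a$, $\bar F_b$ and $F_a+\bar F_b$. The equation $F=0$ defines a continuous function $y_{k+1}=h(y_1,\dots,y_k)$. Write $[F]$ for the chain $\mathcal C(h)$, which has order $k$. The chains $[F_a]$ and $[\bar F_b]$ are homogeneous.

The function $F$ has the sign of $y_{k+1}-h$. Lemma 4 therefore applies when a small entry $\kappa$ is appended to $a$ and $b$. It also applies to $H_\kappa=-F/\kappa$.

*Step 1: Two stable chains of order three.* For $k=1$, both $[F_a]$ and $[\bar F_b]$ are GAS, since $\dot y_1$ has the sign of $-y_1$. Applying Lemma 4(ii) twice gives $a,b\in\mathbb R^4$ for which both are GAS. Normalize $a_1=b_4=1$.

*Step 2: Their sum is obstructed after rescaling.* For $\delta>0$, put
$$a_j^\delta=a_j\,\delta^{(j-1)\gamma_j},\qquad b_j^\delta=b_j\,\delta^{3\bar\gamma_4-(j-1)\bar\gamma_j}.$$
The solutions of $[F_{a^\delta}]$ are given by $y_1(t/\delta)$, where $y_1$ solves $[F_a]$. Those of $[\bar F_{b^\delta}]$ are given by $y_1(\delta t)$, where $y_1$ solves $[\bar F_b]$. So both chains remain GAS.

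The sequence $(j-1)\bar\gamma_j$ is strictly increasing. Hence, as $\delta\downarrow0$,
$$a^\delta\to(1,0,0,0),\qquad b^\delta\to(0,0,0,1).$$
By strict monotonicity in $y_4$, the field of $[F_{a^\delta}+\bar F_{b^\delta}]$ converges locally uniformly to that of
$$\dot y_1=y_2,\qquad\dot y_2=y_3,\qquad\dot y_3=-\mathrm{sig}^{\beta}(y_1),\qquad \beta=\gamma_1/\bar\gamma_4.\tag{9}$$
Along (9), the classical function $V=y_1y_3-y_2^2/2$ satisfies $\dot V=-|y_1|^{1+\beta}$. If $V$ is constant on an interval, then $y_1$, and hence $y$, vanishes there. Also $V\le0$ on the $y_2$-axis. By Lemma 3, (9) is obstructed. So is $[F_{a^\delta}+\bar F_{b^\delta}]$ for small $\delta$.

*Step 3: The gains are Hurwitz.* A cubic $\sum_{j=1}^4a_js^{j-1}$ with positive coefficients is Hurwitz when $a_2a_3/(a_1a_4)>1$. For $a^\delta$ and $b^\delta$, this ratio is a positive constant times
$$\delta^{\gamma_2+2\gamma_3-3\gamma_4}\qquad\text{and}\qquad\delta^{3\bar\gamma_4-\bar\gamma_2-2\bar\gamma_3},$$
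respectively. Both exponents are negative, because $\gamma_j$ increases and $\bar\gamma_j$ decreases with $j$. So both cubics are Hurwitz for small $\delta$. Fix $\delta$ small enough for Steps 2 and 3, and rename the vectors $a,b$.

*Step 4: Raising the order.* Append sufficiently small entries to $a$ and $b$, one at a time, until they have length $n$. By Lemma 4, the two separate chains remain GAS and the combined chain remains obstructed.

Apply Lemma 4 once more, with $H_\kappa=-F/\kappa$ for each of the three choices of $F$. With $\psi=a/\kappa$ and $\bar\psi=b/\kappa$, the resulting systems are the chain under $\omega^-$, the chain under $\omega^+$, and (2).

Each of these steps adds a small positive leading term to a Hurwitz polynomial. The old roots move slightly, and the new root is large and negative. Thus $(\psi,\bar\psi)$ is a Hurwitz pair.

Both separate laws are GAS, while (2) is obstructed. Lemmas 2 and 1(ii) give a trapped solution. ∎

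## Appendix C. Proof of Theorem 2

*Step 1: The linear system at each amplitude.* Let $f$ be the field of (2), and let $M(\lambda)$ be the companion matrix of $p_\lambda$. For $\ell\in\mathbb R$, define
$$\Omega=e^{-d\ell}+e^{\bar d\ell},\qquad \lambda=e^{\bar d\ell}/\Omega,\qquad D=e^\ell\operatorname{diag}(1,\Omega,\dots,\Omega^{n-1}).$$
With primes denoting derivatives in $\ell$,
$$|\Omega'/\Omega|\le d+\bar d,\qquad \lambda'=(d+\bar d)\lambda(1-\lambda),\qquad D^{-1}D'=I+o(1).\tag{10}$$
All $o(1)$ terms in this appendix are uniform in $\ell$.

The first $n-1$ components of $\Omega^{-1}D^{-1}f(Dz)$ are $z_2,\dots,z_n$. By (3), the last is
$$-\sum_{j=1}^n\Big[\psi_j(1-\lambda)^{n-(j-1)\gamma_j}\mathrm{sig}^{\gamma_j}(z_j)+\bar\psi_j\lambda^{n-(j-1)\bar\gamma_j}\mathrm{sig}^{\bar\gamma_j}(z_j)\Big].$$
Every exponent here has a positive limit as $d+\bar d\to0$. Hence, uniformly for bounded $z$,
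$$\Omega^{-1}D^{-1}f(Dz)=M(\lambda)z+o(1).\tag{11}$$

*Step 2: An implicit Lyapunov function.* Fix a smooth family of positive definite matrices $P(\lambda)$ on $[0,1]$. Put $G(\ell,y)=z^TP(\lambda)z$, where $z=D^{-1}y$. By (10),
$$\partial_\ell G=-(2+o(1))G.$$
For $y\ne0$, the equation $G=1$ therefore defines a unique $C^1$ function $\ell(y)$. The corresponding $z$ is bounded and bounded away from zero. By (10), $\ell(y)\to-\infty$ exactly when $y\to0$, and $\ell(y)\to\infty$ exactly when $\|y\|\to\infty$.

Implicit differentiation and (11) give
$$\dot\ell=\Omega\,\big(z^TPMz+o(1)\big).\tag{12}$$
Moreover, $1/\Omega=\lambda^\nu(1-\lambda)^{1-\nu}$. Changing variables by (10) yields
$$\int_{-\infty}^{\infty}\frac{\mathrm d\ell}{\Omega\,\alpha(\lambda)}=T_0.\tag{13}$$

*Step 3: Proof of (i).* The function $\alpha$ is continuous and positive on $[0,1]$. Fix $0<\delta<\frac12\min\alpha$, and choose a smooth $\tilde\alpha$ with $\alpha-\delta<\tilde\alpha<\alpha$. Define $P$ by
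$$(M+\tilde\alpha I)^TP+P(M+\tilde\alpha I)=-I.$$
For small $d+\bar d$, (12) gives $\dot\ell\le-\Omega(\alpha-2\delta)$. Thus the origin is stable, and every solution reaches it within time
$$\int_{-\infty}^\infty\frac{\mathrm d\ell}{\Omega(\alpha-2\delta)}\le\frac{T_0}{1-2\delta/\min\alpha}.$$
Since $\delta$ is arbitrary, $T\le(1+o(1))T_0$.

As $\Omega\ge1$, a bounded additive perturbation changes $\dot\ell$ by $O(e^{-\ell})$. So $\dot\ell<0$ still holds for large $\ell$, and solutions remain bounded.

*Step 4: Proof of (ii).* By hypothesis and compactness, there is $\mu>0$ such that all eigenvalues of $M(\lambda)$ other than the rightmost ones have real part below $-\alpha(\lambda)-\mu$. Let $J_1$ be the spectral projection for the rightmost eigenvalues, and let $J_2=I-J_1$. These projections are smooth in $\lambda$, and so is $\alpha=-\operatorname{tr}(MJ_1)/\operatorname{tr}J_1$.

For $0<\delta<\min\{\mu,1\}$, define the quadratic forms $V_i=z^TP_iz$ by
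$$V_1=\int_0^\infty e^{-2(\alpha+\delta)t}\|e^{-Mt}J_1z\|^2\,\mathrm dt,\qquad V_2=\int_0^\infty e^{2(\alpha+\mu)t}\|e^{Mt}J_2z\|^2\,\mathrm dt.$$
With $m_i=z^TP_iMz$, their Lyapunov equations give
$$m_1\ge-(\alpha+\delta)V_1,\qquad -CV_2\le m_2\le-(\alpha+\mu)V_2,$$
where $C$ is independent of $\lambda$ and $\delta$.

Use $P=P_1+P_2$ in Step 2, so that $V_1+V_2=1$. By (10)–(12),
$$\dot z=\Omega\big(Mz-(m_1+m_2)z+o(1)\big).$$
Therefore
$$\dot V_2=2\Omega\big(m_2V_1-m_1V_2+o(1)\big)\le2\Omega\big(-(\mu-\delta)V_1V_2+o(1)\big).$$
For small $d+\bar d$, this is negative when $V_2=\delta$. So a solution starting with $V_2=0$ keeps $V_2\le\delta$ until it reaches the origin. Along it, (12) gives
$$\dot\ell\ge-\Omega\big(\alpha+(C+2)\delta\big).$$
Such solutions start at arbitrarily large $\ell$. By (13),
$$T\ge\frac{T_0}{1+(C+2)\delta/\min\alpha}.$$
Since $\delta$ is arbitrary, (ii) follows.

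*Step 5: Proof of (iii).* The set of $\lambda$ for which $p_\lambda$ has a root with positive real part is a nonempty open subset of $(0,1)$. The resultant of $p_\lambda(s)$ and $p_\lambda(-s)$ is a polynomial in $\lambda$ that is nonzero at $\lambda=0$. Hence only finitely many $p_\lambda$ have imaginary roots. Fix $\lambda_*\in(0,1)$ such that $M(\lambda_*)$ is hyperbolic and unstable.

Let $V_s$ be a strict quadratic Lyapunov function for its stable part, and let $V_u$ be one for the time reversal of its unstable part. Then $V_s-V_u$ satisfies Lemma 3, with $L$ in the unstable subspace. So the field $M(\lambda_*)z$ is obstructed.

For given $d,\bar d$, choose the constant $\ell$ with $\lambda(\ell)=\lambda_*$. By (11), the field $\Omega^{-1}D^{-1}f(Dz)$ is obstructed when $d+\bar d$ is small. It differs from $f$ only by a constant linear change of coordinates and of time. By Lemma 2, (2) is not GAS.

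Finally, each law alone is GAS for small $d+\bar d$. For $\omega^-$, repeat the derivation of (12) with $\Omega=e^{-d\ell}$, $\lambda\equiv0$ and a Lyapunov matrix of $M(0)$, which gives $\dot\ell<0$. For $\omega^+$, use $\Omega=e^{\bar d\ell}$, $\lambda\equiv1$ and a Lyapunov matrix of $M(1)$. Lemma 1(ii) now gives a trapped solution. ∎
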